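# Replicable Learning of Large-Margin Halfspaces with Massart Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is $\rho$-replicable if two runs with the same random seed and independent samples return the same classifier with probability $1-\rho$. For halfspaces with margin $\gamma$, the best published polynomial-time replicable learners assume clean labels, and their sample bounds grow as $\gamma^{-6}$ or faster. We give a polynomial-time replicable learner that tolerates Massart noise of any rate $\eta<1/2$. It reaches error $\eta+\varepsilon$ from $\tilde O(\gamma^{-4}\varepsilon^{-2}\rho^{-2})$ examples, in any dimension. We prove that the factor $\gamma^{-4}\rho^{-2}$ is necessary at every noise rate, even with unlimited computation. The learner also tolerates a small violation of the margin condition. For that class, the whole bound is optimal up to logarithms in the worst case over $\eta$. The learner builds a decision list and reinvests the accuracy gained by each rule, which makes the replication failures of its many adaptive rounds telescope.

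## 1 Introduction

Training a linear classifier on well-separated features is among the most basic tasks in machine learning. Its outcome, however, changes when the training set is redrawn. Impagliazzo et al. (2022) introduced replicability to rule this out and gave the first replicable learners for large-margin halfspaces. Kalavasis et al. (2024) improved their bounds by averaging many independently trained classifiers and rounding the average. Both results assume that every label is correct.

Under Massart noise, each label is flipped with an unknown probability, at most $\eta$, that may depend on the example. Without replicability, error $\eta+\varepsilon$ is attainable in polynomial time from $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples (Chandrasekaran et al., 2024; Diakonikolas and Zarifis, 2024). Minimizing a single convex surrogate does not suffice here (Diakonikolas et al., 2019), and the known learners reweight the data many times. Making each step replicable separately multiplies the sample size by a power of the number of steps. To our knowledge, the price of replicability in this model has remained undetermined.

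| Reference | Noise | Replicable | Time | Examples, up to logarithms |
|---|---|---|---|---|
| Kalavasis et al. (2024) | none | yes | polynomial | $\gamma^{-7}\varepsilon^{-1}\rho^{-2}$ or $\gamma^{-6}\varepsilon^{-2}\rho^{-2}$ |
| Kalavasis et al. (2024) | none | yes | exponential in $\gamma^{-2}$ | $\gamma^{-4}\varepsilon^{-1}\rho^{-2}$ |
| Chandrasekaran et al. (2024) | Massart | no | polynomial | $\gamma^{-2}\varepsilon^{-2}$ |
| **Theorem 1** | Massart | yes | polynomial | $\gamma^{-4}\varepsilon^{-2}\rho^{-2}$ |
| **Theorem 2**, exact margin | any fixed $\eta$ | yes | any | at least $\gamma^{-4}\varepsilon^{-1}\rho^{-2}$ |
| **Theorem 2**, class of Theorem 1 | worst $\eta$ | yes | any | at least $\gamma^{-4}\varepsilon^{-2}\rho^{-2}$ |

*Table 1: Sample bounds for large-margin halfspaces.*

In this paper, we show that the price is a factor of $\tilde\Theta((\gamma\rho)^{-2})$ at any fixed noise rate and small fixed accuracy. Our learner classifies one region at a time and keeps a budget $B$ of accuracy that it can afford to lose on the remaining points. Ignoring logarithms, a rule at scale $t$ raises the budget by $\Delta B\approx\gamma B/t$. With $n$ examples, it fails to replicate with probability about
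$$\frac{1}{\gamma Bt\sqrt n}\approx\frac{\Delta B}{\gamma^2B^2\sqrt n}.$$
The budget starts near $\varepsilon$, so these probabilities sum to about $1/(\gamma^2\varepsilon\sqrt n)$, whichever scales occur.

We make three contributions. (1) We give a polynomial-time replicable learner for Massart noise whose margin dependence improves on the published polynomial-time bounds even for clean labels. (2) We prove lower bounds that match it in the senses listed in Table 1. (3) We introduce an accounting method that charges the instability of each round to the accuracy which that round earns.

## 2 Theoretical Analysis

### 2.1 Notation

Examples $(x,y)$ come from a distribution $\mathcal D$, with $x$ on the unit sphere of $\mathbb R^d$ and $y\in\{-1,1\}$. We write $f(x)=\mathbb E[y\mid x]$, $\operatorname{err}(h)=\Pr[h(x)\ne y]$ and $\beta=1-2\eta$. The norm $\|\cdot\|$ is Euclidean, $(a)_+=\max\{a,0\}$, and $\operatorname{sgn}0=1$. The letter $g$ denotes a standard Gaussian vector, and $\varphi,\Phi$ are the standard normal density and distribution function. Running times count operations on real numbers, including elementary functions, fractional parts and uniform random draws. The learner is given $\gamma$ and $\eta$.

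### 2.2 Upper Bound for Massart Noise

**Definition 1 (Replicability; Impagliazzo et al., 2022).** An algorithm $\mathcal A$ is $\rho$-replicable if, for every distribution $\mathcal D$,
$$\Pr[\mathcal A(S;\text{seed})\ne\mathcal A(S';\text{seed})]\le\rho,$$
where $S,S'$ are independent i.i.d. samples from $\mathcal D$ and the random seed is shared.

**Definition 2 (Massart Noise with a Margin).** For $\gamma\in(0,1]$, $\eta\in[0,1/2)$ and $\zeta\ge0$, the class $\mathcal M(\gamma,\eta,\zeta)$ contains the distributions for which some unit vector $w_*$ satisfies

- $f(x)\operatorname{sgn}\langle w_*,x\rangle\ge\beta$ for almost every $x$ with $|\langle w_*,x\rangle|\ge\gamma$, and
- $\mathbb E\big[(\beta+|f(x)|)\,\mathbf 1\{|\langle w_*,x\rangle|<\gamma\}\big]\le\zeta$.

The case $\zeta=0$ is the standard model. A positive $\zeta$ allows some points inside the margin band. For example, the band may carry probability $\zeta/2$ with arbitrary labels. Put
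$$\zeta_\varepsilon=\frac{\varepsilon}{16\lceil\log_2(4/\varepsilon)\rceil}.$$

**Theorem 1 (Upper Bound).** *Let $\varepsilon,\rho\in(0,1/2]$. There is a $\rho$-replicable algorithm that uses*
$$O\!\left(\frac{\log^{10}(1/(\gamma\varepsilon\rho))}{\gamma^4\varepsilon^2\rho^2}\right)$$
*examples and $\operatorname{poly}(d,1/\gamma,1/\varepsilon,1/\rho)$ time. For every $\mathcal D\in\mathcal M(\gamma,\eta,\zeta_\varepsilon)$, its output has error at most $\eta+\varepsilon$ with probability at least $1-\rho$.*

Appendix A.1 contains the proof. The output is a decision list of $\tilde O(1/\gamma)$ linear threshold rules. Replicability holds even when the noise assumption fails. The confidence can also be raised independently of $\rho$.

**Corollary 1.** *For $\mathcal D\in\mathcal M(\gamma,\eta,\zeta_{\varepsilon/4})$ and $\delta\in(0,1/2]$, the success probability in Theorem 1 can be made $1-\delta$. The sample size and running time grow by a factor polynomial in $\log(2/\delta)$.*

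Appendix A.2 contains the proof.

### 2.3 Lower Bound for Massart Noise

**Theorem 2 (Lower Bound).** *There are universal constants $c,\gamma_0>0$ such that the following holds. Let $\gamma\le\gamma_0$, $d\ge\gamma^{-2}$, $\rho\le1/100$, $\varepsilon\le\beta/20$ and $0\le\zeta\le\varepsilon$. Suppose that a $\rho$-replicable algorithm with $n$ examples attains error at most $\eta+\varepsilon$ with probability at least $19/20$ on every $\mathcal D\in\mathcal M(\gamma,\eta,\zeta)$. Then*
$$n\ge\frac{c}{\gamma^4\varepsilon\rho^2}\max\left\{\beta,\ \frac{(\zeta/\varepsilon)^2}{\beta}\right\}.$$

Appendix A.3 contains the proof. The bound places no restriction on the running time or the form of the classifier. Together with Theorem 1, it has two consequences.

- In the standard model, for every fixed $\eta<1/2$ and fixed $\varepsilon\le\beta/20$, the sample complexity is $\tilde\Theta(\gamma^{-4}\rho^{-2})$.
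- For $\mathcal M(\gamma,\eta,\zeta_\varepsilon)$, the worst-case sample complexity over $\eta$ is $\tilde\Theta(\gamma^{-4}\varepsilon^{-2}\rho^{-2})$. The lower bound follows by taking $\beta=20\varepsilon$.

Both rates are attained in polynomial time. For fixed $\eta$ and $\varepsilon\to0$, our bounds differ by a factor $1/\varepsilon$. The same gap occurs without replicability, where statistical query lower bounds indicate that efficient learners need a quadratic dependence on $1/\varepsilon$ (Diakonikolas et al., 2023).

## 3 Methods

The learner finds a direction by convex optimization, turns it into a shared random rule, and updates its budget. It uses two independent samples $S_1,S_2$ of size $n$, which are reused in every round. With a large universal constant $C_0$, set
$$J=\lceil\log_2(1/\varepsilon)\rceil,\qquad \varepsilon_0=\frac{\varepsilon}{J+2},\qquad L=\ln\frac{16}\gamma,$$
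$$\Lambda=C_0\ln\frac1{\gamma\varepsilon\rho},\qquad \xi=e^{-\Lambda},\qquad T=\sqrt{8\Lambda}.$$
Note that $\zeta_\varepsilon=\varepsilon_0/16$.

### 3.1 Regularized Direction

A vector $v$ defines a *rule* that fires when $|\langle v,x\rangle|\ge T$ and then predicts $\operatorname{sgn}\langle v,x\rangle$. A list uses its first rule that fires. Let $R$ be the region where no current rule fires. For a target correlation $b\in(0,1)$, define the loss and the *surplus*
$$\ell(w)=\mathbb E\big[\mathbf 1_R(x)\,(b|\langle w,x\rangle|-y\langle w,x\rangle)\big],$$
$$A(v)=\mathbb E\big[\mathbf 1_R(x)\,\mathbf 1\{|\langle v,x\rangle|\ge T\}\,(y\operatorname{sgn}\langle v,x\rangle-b)\big].$$
Up to scaling, $\ell$ is the LeakyReLU loss used by Diakonikolas et al. (2019). Given $\kappa_0>0$, put
$$\bar w=\arg\min_w\ \ell(w)+\tfrac12\|w\|^2,\qquad u=\frac{\bar w}{\max\{\|\bar w\|,\kappa_0\}}.$$

The learner replaces the expectation in $\ell$ by the average over $S_1$. It computes a point $\hat w$ within $n^{-1/2}$ of the resulting minimizer, which takes $O(n)$ projected subgradient steps. It then sets $\hat u=\hat w/\max\{\|\hat w\|,\kappa_0\}$. All other hatted quantities are averages over $S_2$.

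### 3.2 Filtered Correlated Sampling

At a suitable random scale, a Gaussian perturbation of $u$ has positive surplus on average. An individual perturbation may be good only rarely. We therefore need a sampler whose sensitivity to its center is proportional to its acceptance rate.

**Proposition 1.** *Let $\Lambda\ge1$, $\xi=e^{-\Lambda}$ and $r=\sqrt{2\Lambda}$. There is a randomized procedure $\mathrm{Sample}(z,\alpha)$, for $z\in\mathbb R^d$ and measurable $\alpha:\mathbb R^d\to[0,1]$, that returns either $\bot$ or a point $v$ with $\alpha(v)>0$. It uses $\operatorname{poly}(d,\Lambda)$ operations and evaluations of $\alpha$ in expectation. With $\bar\alpha=\mathbb E\alpha(z+g)$, it satisfies:*

1. $\Pr[\mathrm{Sample}(z,\alpha)\ne\bot]\ge\xi(\bar\alpha-2\xi)$.
2. *If $\|z-z'\|\le1/r$, then $\mathrm{Sample}(z,\alpha)$ and $\mathrm{Sample}(z',\alpha')$, run with the same seed, differ with probability at most*
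$$\xi\Big(10r\bar\alpha\|z-z'\|+\mathbb E|\alpha(z'+g)-\alpha'(z'+g)|+6\xi\Big).$$

Appendix A.4 gives the construction and the proof.

### 3.3 Surplus Reinvestment

The state consists of a list, a bound $m$ on the remaining mass, and a budget $B$. Start with the empty list, $m=1$ and $B=\varepsilon_0$. While $m>\varepsilon$ and $B<\beta m$, perform the following round.

1. Set $b=\beta-B/m$, $\ \kappa_0=\gamma B/8$, $\ \tau=\kappa_0/(16L)$ and $N=\lceil4\Lambda/(\xi\tau)\rceil$.
2. Draw $\theta$ uniformly from $[m/4,m/2]$. If $\widehat\Pr(R)\le\theta$, halve $m$, reset $B=\varepsilon_0$, and end the round.
3. Compute $\hat u$ and make up to $N$ trials. Each trial draws $t\in[\gamma/8,2]$ with density $1/(Lt)$ and calls
$$\mathrm{Sample}(T\hat u/t,\ \hat\alpha_t),\qquad \hat\alpha_t(v)=\tfrac12\big(t\hat A(v)-\tau\big)_+ .$$
4. At the first trial that returns a point $v$, append its rule, increase $B$ by $\tau/t$, and end the round. If all trials return $\bot$, leave the loop. We call this a *stall*.

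After the loop, draw $\theta$ uniformly from $[-\varepsilon_0,\varepsilon_0]$. Label the remaining region $+1$ if $\widehat{\mathbb E}[\mathbf 1_R\,y]\ge\theta$, and $-1$ otherwise.

Every round, every trial and the final step use their own independent parts of the seed. Since $\hat A\le1$ and $t\le2$, the filter $\hat\alpha_t$ takes values in $[0,1]$.

## 4 Related Works

Impagliazzo et al. (2022) introduced the random thresholds used in our scalar tests. They also showed that statistical query algorithms can be made replicable with polynomial overhead, which gives a generic route to noise tolerance. Bun et al. (2023) related replicability to privacy through correlated sampling. The closest earlier learners are those of Kalavasis et al. (2024), which are proper and assume clean labels. Our lower bound follows the connection between replicability and isoperimetry developed by Hopkins et al. (2024) for mean estimation. For realizable learning of finite classes, Larsen et al. (2026) proved a lower bound of $\tilde\Omega((\log|\mathcal H|)^{3/2}/\varepsilon)$.

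Diakonikolas et al. (2019) introduced the strategy of minimizing a LeakyReLU loss, classifying the points above a threshold, and recursing on the rest. Our Lemma 2 is a smoothed version of their threshold argument. The lower limit on the scale and the growing budget are the additions that yield our rate. Proper, non-replicable learners were given by Chen et al. (2020), Chandrasekaran et al. (2024), and Diakonikolas and Zarifis (2024). Lemma 1 uses the stability argument of Bousquet and Elisseeff (2002), followed by a Lipschitz normalization of the weights as in Fu et al. (2023).

Rejection sampling with shared randomness appears in Holenstein (2007). Kindler et al. (2008) combined it with a squared-sine density to round with Euclidean sensitivity. That scheme takes exponential time (see Hopkins et al., 2024), so we prove the efficient, filtered version that we need. Its tree of thinned weighted particles is related to divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017).

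## 5 Conclusion

Large-margin halfspaces can be learned replicably under Massart noise, in polynomial time, with optimal dependence on the margin and the replicability parameter. When a small margin violation is allowed, the rate is optimal in all three parameters in the worst case over the noise rate. We have not optimized the logarithmic factors or the running time. It remains open whether a proper learner attains the same bound, and whether the extra factor $1/\varepsilon$ at a fixed noise rate is needed in polynomial time.

# Appendix

## A.1 Proof of Theorem 1

We compare the algorithm with an *ideal run*. This run has the same seed but uses $u$, $A$, $\Pr(R)$ and $\mathbb E[\mathbf 1_Ry]$ in place of their estimates. Its filter is $\alpha_t=\frac12(tA-\tau)_+$. It depends only on $\mathcal D$ and the seed.

We always have $\tau\ge\gamma\varepsilon_0/(128L)$. Take $C_0$ large enough that $\Lambda\ge 1$ and $\xi\le\tau/8$ in every round. The next three lemmas control the error in the direction, the chance of finding a rule, and the total cost of the rounds.

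**Lemma 1.** *Fix $R,b,\kappa_0$ and let $\Delta=8\sqrt{\Lambda/n}$. For any $\mathcal D$, with probability at least $1-\xi$ over $S_1$, we have $\|\hat u-u\|\le\Delta/\kappa_0$.*

*Proof.* Let $F$ and $F_S$ be the regularized population and empirical objectives, and let $w_S$ minimize $F_S$. Both objectives are $1$-strongly convex. The loss of each example is convex and $2$-Lipschitz. If $S,S'$ differ in one example, then
$$\|w_S-w_{S'}\|^2\le F_S(w_{S'})-F_S(w_S)+F_{S'}(w_S)-F_{S'}(w_{S'})\le\frac4n\|w_S-w_{S'}\|.$$
Thus $\|w_S-w_{S'}\|\le4/n$. Exchanging a training example with a fresh one gives $\mathbb E[F(w_S)-F_S(w_S)]\le8/n$. Since $\mathbb EF_S(w_S)\le F(\bar w)$, strong convexity yields $\mathbb E\|w_S-\bar w\|^2\le16/n$.

By McDiarmid's inequality,
$$\Pr\big[\|w_S-\bar w\|>4/\sqrt n+s\big]\le e^{-ns^2/8}.$$
Take $s=\sqrt{8\Lambda/n}$ and add the optimization error to obtain $\|\hat w-\bar w\|\le\Delta$. Finally, $u$ and $\hat u$ are the projections of $\bar w/\kappa_0$ and $\hat w/\kappa_0$ onto the unit ball, and projection is $1$-Lipschitz. ∎

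**Lemma 2.** *Let $\mathcal D\in\mathcal M(\gamma,\eta,\zeta_\varepsilon)$. Given that a round of the ideal run reaches step 3, it stalls with probability at most $\xi$.*

*Proof.* In such a round, $\Pr(R)\ge m/4$, $0<b<\beta$, and $\zeta:=\zeta_\varepsilon\le B/16$. Put
$$W=\mathbb E\big[\mathbf 1_R\,\mathbf 1\{|\langle w_*,x\rangle|\ge\gamma\}\,(|f(x)|-b)\big],\qquad \kappa=-\min_{\|w\|\le1}\ell(w).$$
Outside the margin band, $|f|-b\ge B/m$. The band has probability at most $\zeta/\beta$, and $B/m<\beta$. Hence $W\ge B/4-\zeta\ge3\zeta$.

Splitting the expectations at the band gives $\kappa\ge-\ell(w_*)\ge\gamma(W-\zeta)$, and $A(v)\le W+\zeta$ for every $v$. Therefore
$$\kappa\ge\gamma B/8=\kappa_0,\qquad \sup_vA(v)\le2\kappa/\gamma. \tag{1}$$
Since $\ell$ is positively homogeneous, $\|\bar w\|=\kappa$. It follows that $\|u\|=1$ and $\ell(u)=-\kappa$.

Let $\bar A(t)=\mathbb EA(Tu/t+g)$ and $p(s)=\Phi(T(s-1))$. Then $p(s)\le\xi$ for $s\le1/2$, and $p(s)\ge1/2$ for $s\ge1$. Fix $(x,y)$ with $x\in R$, and write $a=|\langle u,x\rangle|\le1$ and $\sigma=\operatorname{sgn}\langle u,x\rangle$. Because $\langle g,x\rangle$ is standard normal, this example contributes
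$$p(a/t)(y\sigma-b)+p(-a/t)(-y\sigma-b)$$
to $\bar A(t)$. The integral of the second term over $t\in(0,2]$ is at least $-4\xi$.

For the first term, put $c_*=\int_0^2p(1/s)\,ds\ge1/2$. Splitting at $t=2a$ gives
$$c_*a\le\int_0^2p(a/t)\,dt\le c_*a+2\xi.$$
Since $\mathbb E[\mathbf 1_R\,a(y\sigma-b)]=\kappa$, we obtain $\int_0^2\bar A(t)\,dt\ge\kappa/2-8\xi$. By (1), the range $t<\gamma/8$ contributes at most $\kappa/4$. For the random scale $t$ of a trial, therefore,
$$\mathbb E[t\bar A(t)]=\frac1L\int_{\gamma/8}^2\bar A(t)\,dt\ge\frac{\kappa/4-8\xi}{L}\ge\frac{\kappa_0}{8L}=2\tau.$$

This implies $\mathbb E\alpha_t(Tu/t+g)\ge\tau/2$. By Proposition 1, each trial succeeds with probability at least $\xi(\tau/2-2\xi)\ge\xi\tau/4$. All $N$ independent trials fail with probability at most $e^{-\Lambda}=\xi$. ∎

**Lemma 3.** *Every run, real or ideal, has at most $K=J\big(1+512L\gamma^{-1}\ln(1/\varepsilon_0)\big)$ rounds. Moreover,*
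$$\sum_{\text{rounds}}\frac1\tau\le\frac{33000\,JL^2}{\gamma^2\varepsilon_0},\qquad \sum_{\text{appended rules}}\frac1{\kappa_0t}\le\frac{2048\,JL}{\gamma^2\varepsilon_0}.$$

*Proof.* Call the rounds with a common value of $m$ a phase. There are at most $J$ phases. Each starts with $B=\varepsilon_0$, and every round starts with $B<1$. Appending a rule changes $B$ to $B'=B+\gamma B/(128Lt)$, so
$$\Big(1+\frac\gamma{256L}\Big)B\le B'\le2B.$$
This bounds the number of rounds. It also gives $\sum1/B\le257L/(\gamma\varepsilon_0)$ within a phase, which proves the first inequality. For the second,
$$\frac1{\kappa_0t}=\frac{B'-B}{\kappa_0\tau}=\frac{1024L}{\gamma^2}\cdot\frac{B'-B}{B^2}\le\frac{2048L}{\gamma^2}\Big(\frac1B-\frac1{B'}\Big).$$
The right side telescopes within each phase. ∎

**Proof of Theorem 1.**

*Accuracy of the ideal run.* Let $M=\Pr(R)$. Let $G$ be the expectation of $y$ times the list's prediction, counted as zero on $R$. We claim that, when $m=2^{-j}$,
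$$M\le m,\qquad G+(\beta-B/m)M\ge\beta-(j+1)\varepsilon_0. \tag{2}$$
Both statements hold initially. Halving $m$ requires $M\le m/2$, so it preserves the first statement. The accompanying reset of $B$ lowers the left side of the second by at most $\varepsilon_0$.

An appended rule has $\alpha_t(v)>0$, that is, $A(v)>\tau/t$. With $B$ held fixed, appending it raises the left side by exactly $A(v)$. Increasing $B$ then lowers it by at most $\tau/t$. This proves (2).

If there is no stall, the loop ends with $B\ge\beta m$ or with $M\le\varepsilon$. In both cases, $G\ge\beta-(J+1)\varepsilon_0-\varepsilon$. The final label contributes correlation at least $-\varepsilon_0$. The output $h$ thus satisfies $\mathbb E[yh(x)]\ge\beta-2\varepsilon$, which means $\operatorname{err}(h)\le\eta+\varepsilon$. For $\mathcal D\in\mathcal M(\gamma,\eta,\zeta_\varepsilon)$, Lemma 2 bounds the probability of a stall by $K\xi$.

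*Agreement with the ideal run.* Now let $\mathcal D$ be arbitrary. If the runs differ, then some test or trial performed by the ideal run changes its outcome when evaluated with the sample estimates at the same ideal state. We take a union bound over these events. The ideal states are independent of $S_1$ and $S_2$, so reusing the samples causes no difficulty.

Condition on the ideal state at the start of a round. Step 2 differs with probability at most
$$\frac4m\,\mathbb E\big|\widehat\Pr(R)-\Pr(R)\big|\le\frac2{\varepsilon\sqrt n}.$$
Apart from an event of probability $\xi$, Lemma 1 applies. The centers $z=Tu/t$ and $z'=T\hat u/t$ then satisfy
$$r\|z-z'\|\le\frac{4\Lambda\Delta}{\kappa_0t}\le\frac{256\Lambda\Delta}{\gamma^2\varepsilon_0}\le1, \tag{3}$$
where the last inequality holds for the $n$ chosen below. For every fixed $v$, we have $\mathbb E_{S_2}|\hat\alpha_t(v)-\alpha_t(v)|\le2/\sqrt n$, and $z'$ is independent of $S_2$.

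Let $\pi(t)$ be the success probability of an ideal trial at scale $t$. Part 1 of Proposition 1 gives $\xi\bar\alpha\le\pi(t)+2\xi^2$. By part 2 and (3), a trial differs with probability at most
$$\frac{40\Lambda\Delta}{\kappa_0}\,\mathbb E\Big[\frac{\pi(t)}t\Big]+\xi\Big(\frac2{\sqrt n}+26\xi\Big).$$
Whether the ideal run performs a given trial is independent of that trial's seed and of the samples. Summing over the trials it performs, and using $N\xi\le5\Lambda/\tau$, gives at most
$$40\Lambda\Delta\ \mathbb E\left[\frac{\mathbf 1\{\text{the ideal round appends a rule}\}}{\kappa_0\,t}\right]+\frac{5\Lambda}\tau\Big(\frac2{\sqrt n}+26\xi\Big).$$
Here $t$ is the scale of the appended rule. The final label differs with probability at most $1/(2\varepsilon_0\sqrt n)$.

Sum over rounds using Lemma 3. Since $J$, $L$ and $\ln(1/\varepsilon_0)$ are $O(\Lambda)$, we get
$$\Pr[\text{the real and ideal outputs differ}]\le\frac{C_1\Lambda^5}{\gamma^2\varepsilon}\Big(\frac1{\sqrt n}+\xi\Big),$$
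with $C_1$ independent of $C_0$. Choose $C_0$ so that the term containing $\xi$, and also $K\xi$, are at most $\rho/8$. Then choose $n=\lceil C_2\Lambda^{10}/(\gamma^4\varepsilon^2\rho^2)\rceil$ with $C_2$ large. This ensures (3) and makes the last probability at most $\rho/4$.

*Running time.* There are at most $K$ rounds with polynomially many trials each, so the expected time has a polynomial bound for every input. Stop with a constant classifier if the time exceeds $8/\rho$ times that bound. By Markov's inequality, this happens with probability at most $\rho/8$.

A run now differs from the ideal run with probability at most $3\rho/8$. Two runs with the same seed share the ideal run, so they differ with probability less than $\rho$. Under the noise assumption, accuracy fails with probability at most $3\rho/8+K\xi\le\rho$. ∎

## A.2 Proof of Corollary 1

Let $Q=\lceil\log_2(2/\delta)\rceil$. Run $Q$ independent copies of the learner with parameters $\varepsilon/4$ and $\rho/(2Q)$. Draw a validation sample of size $n_v=\lceil64Q^2/(\varepsilon\rho)^2\rceil$ and a shared threshold uniform in $[\eta+\varepsilon/2,\eta+3\varepsilon/4]$. Return the first classifier whose validation error is at most the threshold, or the last classifier if there is none.

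Except with probability $\delta/2$, some copy has error at most $\eta+\varepsilon/4$. By Hoeffding's inequality, all validation errors are accurate to $\varepsilon/4$ except with probability $2Qe^{-8Q^2}\le\delta/2$. On these events, the output has error at most $\eta+\varepsilon$.

Two executions produce the same $Q$ classifiers except with probability $\rho/2$. The threshold then separates their estimates for some classifier with probability at most $4Q/(\varepsilon\sqrt{n_v})\le\rho/2$. ∎

## A.3 Proof of Theorem 2

We use two standard facts. The first is the Gaussian isoperimetric inequality (Borell, 1975): if a set has standard Gaussian measure $\Phi(-t)$, its $s$-neighborhood has measure at least $\Phi(-t+s)$. The second is that distributions $P,P'$ on a finite set satisfy
$$\mathrm{TV}(P^n,P'^n)\le\sqrt n\,\big\|\sqrt P-\sqrt{P'}\big\|. \tag{4}$$

For $h\in\{-1,1\}^k$ and $g\in\mathbb R^k$, let $N_h(g)=\#\{i:h_ig_i\le-1\}$.

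**Lemma 4.** *Let $k$ exceed a universal constant, and let $\rho\le1/100$. Suppose that distributions $(\mathcal D_g)_{g\in\mathbb R^k}$ satisfy $\mathrm{TV}(\mathcal D_g^n,\mathcal D_{g'}^n)\le\lambda\|g-g'\|$ with $\lambda>0$. Suppose that, for standard Gaussian $g$, a $\rho$-replicable algorithm run on $\mathcal D_g^n$ returns $h$ with $N_h(g)\le k/10$ with probability at least $9/10$. Then $\lambda\ge\sqrt k/(5760\rho)$.*

*Proof.* Let $\mu$ be the Gaussian measure. By Markov's inequality, we can fix a seed whose failure probability is at most $1/5$ and whose disagreement probability is at most $3\rho$, both averaged over $g$.

Let $q_h(g)$ be the probability of returning $h$. This function is $\lambda$-Lipschitz. The cells $C_h=\{q_h\ge3/4\}$ are disjoint. On the complement $Z$ of their union, two runs disagree with probability at least $1/4$. Hence $\mu(Z)\le12\rho$.

Since $\Phi(-1)>0.15$, Hoeffding's inequality gives $\mu\{N_h\le k/10\}\le e^{-k/200}$. Call a cell large if its measure exceeds $2e^{-k/200}$, and small otherwise. A large cell contributes at least $\frac38\mu(C_h)$ to the failure probability. The large cells therefore have total measure at most $8/15$, and the small cells have total measure at least $1/3$.

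Put $s=\min\{1,1/(8\lambda)\}$. On the $s$-neighborhood of $C_h$ we have $q_h\ge5/8$. These neighborhoods are thus disjoint, and their parts outside the cells lie in $Z$.

For large $k$, a small cell of positive measure has measure $\Phi(-t)$ with $t\ge\sqrt k/20\ge1$. Its neighborhood adds measure at least
$$\Phi(-t+s)-\Phi(-t)\ge s\varphi(t)\ge st\,\Phi(-t).$$
Summing gives $s\sqrt k/60\le12\rho$. This forces $s<1$, so $s=1/(8\lambda)$, and the claim follows. ∎

**Proof of Theorem 2.** Let $k=\lfloor\gamma^{-2}\rfloor-1$ and $p=10\varepsilon/\beta\le1/2$. We use orthonormal points $e_0,\dots,e_k$, with $f(e_0)=\beta$. Identify a classifier with its labels $h$ on $e_1,\dots,e_k$, which preserves replicability. Let $\operatorname{clip}$ denote projection onto $[-1,1]$. Both families below satisfy
$$\operatorname{err}(h)-\eta\ge\beta pN_h(g)/k,$$
so error at most $\eta+\varepsilon$ implies $N_h(g)\le k/10$.

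*First term.* Put $\theta_i=\operatorname{clip}(g_i)$. Give $e_i$ mass $p\theta_i^2/k$ and set $f(e_i)=\beta\operatorname{sgn}g_i$. Give $e_0$ the remaining mass. The vector $(1,\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_k)/\sqrt{k+1}$ shows that $\mathcal D_g\in\mathcal M(\gamma,\eta,0)$.

The two entries of $\sqrt{\mathcal D_g}$ at $e_i$ equal $\sqrt{p/k}\,|\theta_i|$ times a unit vector that depends only on $\operatorname{sgn}g_i$. This pair is $\sqrt{p/k}$-Lipschitz in $g_i$. The entries at $e_0$ are $\sqrt{1-p\|\theta\|^2/k}$ times a fixed unit vector. This pair is $\sqrt{p/k}$-Lipschitz in $g$, because $p\le1/2$.

By (4), Lemma 4 applies with $\lambda=\sqrt{2np/k}$. It gives
$$n=\Omega\Big(\frac{k^2}{p\rho^2}\Big)=\Omega\Big(\frac{\beta}{\gamma^4\varepsilon\rho^2}\Big).$$

*Second term.* If $\beta>1/2$ or $\zeta=0$, the first term suffices. Otherwise put $\omega=\zeta/(400\varepsilon)$. Give each $e_i$ mass $p/k$, give $e_0$ mass $1-p$, and set $f(e_i)=\beta\operatorname{clip}(g_i/\omega)$.

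Let $w_*$ be the normalization of $e_0+\sum_{i:|g_i|\ge\omega}\operatorname{sgn}(g_i)e_i$. Its margin band consists of the points $e_i$ with $|g_i|<\omega$. By Markov's inequality, with probability at least $19/20$ there are at most $20\omega k$ such points. In that case the band term in Definition 2 is at most $40\beta p\omega=\zeta$, so $\mathcal D_g\in\mathcal M(\gamma,\eta,\zeta)$. The algorithm thus succeeds with overall probability at least $9/10$.

For $\beta\le1/2$, the map $\theta\mapsto\big(\sqrt{(1+\beta\theta)/2},\sqrt{(1-\beta\theta)/2}\big)$ is $\beta$-Lipschitz on $[-1,1]$. Lemma 4 therefore applies with $\lambda=(\beta/\omega)\sqrt{np/k}$. It gives
$$n=\Omega\Big(\frac{\omega^2k^2}{p\beta^2\rho^2}\Big)=\Omega\Big(\frac{(\zeta/\varepsilon)^2}{\beta\gamma^4\varepsilon\rho^2}\Big).\qquad∎$$

## A.4 Proof of Proposition 1

We represent the Gaussian by weighted points of a random grid. Blocks of coordinates are merged along a tree, and the points are thinned after each merge.

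Fix a binary tree whose leaves are the $d$ coordinates and whose depth is at most $D=\lceil\log_2d\rceil$. Put $k=D+10$ and $\omega=e^{-k}$. Define the continuously differentiable density
$$\psi(s)=\frac2k\sin^2\frac{\pi(s-k)}k\ \mathbf 1\{k\le s\le2k\}.$$
It satisfies $\psi\le1$, $\int\psi'=0$ and $\int_{\psi>0}(\psi')^2/\psi=4\pi^2/k^2$.

The seed contains a uniform $U\in[0,1)^d$. An index $a\in\mathbb Z^d$ represents the point $v_a=\omega(a+U)$. Each internal node $\nu$, with coordinate set $I_\nu$, has an independent hash
$$H_\nu(a)=\Big(\chi_{\nu,0}+\sum_{i\in I_\nu}a_i\chi_{\nu,i}\Big)\bmod1,$$
whose coefficients are independent and uniform in $[0,1)$. Its values at distinct elements of $\mathbb Z^{I_\nu}$ are uniform and pairwise independent. Let $H_*$ be one more independent hash of this form on all coordinates.

Define weights $q_\nu$ on $\mathbb Z^{I_\nu}$ from the leaves upward. At leaf $i$, set
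$$q_i(a_i)=\omega\,\varphi\big(\omega(a_i+U_i)-z_i\big).$$
At a node $\nu$ with children $\nu',\nu''$, set
$$p_\nu=q_{\nu'}q_{\nu''},\qquad X_\nu=\ln(H_\nu/p_\nu),\qquad q_\nu=e^{-X_\nu}\psi(X_\nu),$$
with $q_\nu=0$ when $p_\nu=0$. All weights are at most $\omega$, so $p_\nu\le e^{-2k}$. Write $q^z$ for the weight at the root.

**Lemma 5.** *For every measurable $\alpha:\mathbb R^d\to[0,1]$:*

*(a)* $\mathbb E\sum_a\alpha(v_a)q^z(a)=\mathbb E\alpha(z+g)$.

*(b)* $\mathbb E\big(\sum_aq^z(a)\big)^2\le2$.

*(c) If $\|z-z'\|\le1/r$, then $\mathbb E\sum_a\alpha(v_a)|q^z(a)-q^{z'}(a)|\le10r\bar\alpha\|z-z'\|+4\xi$.*

*Proof.* Since $p_\nu\le e^{-2k}$, the substitution $H_\nu=p_\nu e^s$ gives
$$\int_0^1q_\nu F(X_\nu)\,dH_\nu=p_\nu\int\psi(s)F(s)\,ds$$
for every $F\ge0$. Fix $a$ and $U$, and apply this identity at every internal node, from the root downward. Then sum over $a$ and integrate over $U$. For every $F\ge0$, we obtain
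$$\mathbb E\sum_aq^z(a)\,F\big(v_a,(X_\nu(a))_\nu\big)=\mathbb EF\big(z+g,(Y_\nu)_\nu\big), \tag{5}$$
where the $Y_\nu$ are i.i.d. with density $\psi$ and independent of $g$. This proves (a). The same argument shows that the total weight at every node has mean one.

For (b), let $m_\nu\ge1$ be the second moment of the total weight at $\nu$. At a leaf, the total weight is at most $1+\omega$ because $\varphi$ is unimodal, so $m_i\le1+\omega$. At an internal node, pairwise independence and $q_\nu\le\omega$ give
$$\mathbb E\Big[\Big(\sum q_\nu\Big)^2\,\Big|\,p_\nu\Big]\le\Big(\sum p_\nu\Big)^2+\omega\sum p_\nu.$$
The two subtrees are independent, so $m_\nu\le m_{\nu'}m_{\nu''}+\omega\le(1+\omega)m_{\nu'}m_{\nu''}$. The second moment at the root is thus at most $(1+\omega)^{2d}\le2$.

For (c), put $\delta=z'-z$. Almost surely all hash values are positive. Then $q^z(a)$ is nonnegative and continuously differentiable in $z$, so its derivative vanishes wherever it equals zero. Elsewhere, the chain rule gives
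$$\partial_\delta\ln q^z(a)=\sum_i\delta_ic_i\,(v_{a,i}-z_i),\qquad c_i=\prod_{\nu\text{ above }i}\Big(1-\frac{\psi'(X_\nu)}{\psi(X_\nu)}\Big).$$
On the right side of (5), the vector $c$ is independent of $g$, and
$$\mathbb Ec_i^2\le(1+4\pi^2/k^2)^D\le e,$$
because $k^2\ge40D$. Hence $\mathbb E\|(\delta_ic_i)_i\|\le2\|\delta\|$. Integrate the derivative along the segment from $z$ to $z'$ and apply (5) at each point. This bounds the left side of (c) by
$$2\|\delta\|\sup_{\|h\|\le1/r,\ \|w\|=1}\mathbb E\big[\alpha(z+h+g)\,|\langle g,w\rangle|\big].$$

We split this expectation into three parts.

- The event $|\langle g,w\rangle|>r$ contributes at most $e^{-r^2/2}=\xi$.
- Outside that event, the part with $\langle g,h\rangle>1$ contributes at most $r\xi$.
- On the rest, the density of $\mathcal N(z+h,I)$ at $z+h+g$ is $e^{\langle g,h\rangle+\|h\|^2/2}\le5$ times that of $\mathcal N(z,I)$. This part contributes at most $5r\bar\alpha$.

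Since $2\|\delta\|(1+r)\le4$, claim (c) follows. ∎

**Proof of Proposition 1.** Define the accepted set
$$\mathcal C(z,\alpha)=\{a:H_*(a)<\xi\,\alpha(v_a)\,q^z(a)\}.$$
Let $r_1=\sqrt{2\ln(2d/\xi)}$. The procedure returns $v_a$ for the lexicographically first accepted $a$ with $\|v_a-z\|_\infty\le r_1$, and returns $\bot$ if there is none. By Lemma 5(a), the restriction to this box removes an accepted index with probability at most $\xi\Pr[\|g\|_\infty>r_1]\le\xi^2$.

Lemma 5(a) also gives $\mathbb E|\mathcal C|=\xi\bar\alpha$. Pairwise independence of $H_*$ and Lemma 5(b) give $\mathbb E\binom{|\mathcal C|}2\le\xi^2$. By Bonferroni's inequality, $\Pr[\mathcal C\ne\emptyset]\ge\xi\bar\alpha-\xi^2$. Subtracting the effect of the box proves part 1.

Each $H_*(a)$ is uniform. The sets $\mathcal C(z,\alpha)$ and $\mathcal C(z',\alpha')$ therefore differ with probability at most
$$\xi\,\mathbb E\sum_a\big|\alpha(v_a)q^z(a)-\alpha'(v_a)q^{z'}(a)\big|.$$
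By Lemma 5(a) and (c), this is at most
$$\xi\Big(10r\bar\alpha\|z-z'\|+4\xi+\mathbb E|\alpha(z'+g)-\alpha'(z'+g)|\Big).$$
The two boxes add $2\xi^2$, which proves part 2.

To run the procedure, list the indices of positive weight inside the box, from the leaves upward. A leaf has at most $2r_1/\omega+1$ of them. At an internal node, positive weight requires $H_\nu\le e^{2k}p_\nu$, so the expected list size is at most $e^{2k}$. Each node examines all pairs from the lists of its two children, and those lists are independent. Since $e^k$ is polynomial in $d$, the expected work is $\operatorname{poly}(d,\Lambda)$. ∎
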